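\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Vopt}{V^{\mathrm{opt}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\lT}{\log^{(T)}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}

\begin{document}

\begin{center}
\textbf{Minimax Sample Size for SMARTs with Many Features: An Iterated-Logarithm Law under Linear $Q$-functions and Moment Conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
A Sequential Multiple Assignment Randomized Trial (SMART) can be sized for two goals: (i) power to compare the optimal treatment regime with standard of care; and (ii) estimation of a nearly optimal regime. With one stage and normal covariates of known covariance, the first goal is known to need only about the square root of the sample size of the second. We determine how much of this saving survives with $T$ stages under moment conditions. We assume that the $Q$-functions are linear in at most $p$ features, and that a sufficiently large constant bounds the norms of their coefficients and the eighth moments of the outcome and of every one-dimensional projection of the features. The number of stages, the tolerances and the error probabilities are fixed while $p$ grows. The minimax sample size for (ii) has order $p$. If the features have identity second moment matrices, the minimax sample size for (i) has order exactly $p/\lT p$, where $\lT$ is the $T$-fold iterated logarithm. For two stages this is $p/\log\log\log p$. If these matrices are unknown, the order lies between $p/\lT p$ and $p/(\lT p)^{c}$ for some $c>0$. In contrast, if the features are also subexponential, then for every $T$ there is a $c>0$ such that $p^{1-c}$ patients suffice for (i).
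\end{abstract}

\section{Introduction}
A treatment regime specifies, for each stage of care, which treatment to give as a function of what is then known about the patient. It is optimal if no other regime yields a larger mean outcome (Murphy, 2003; Robins, 2004). Sequential Multiple Assignment Randomized Trials (SMARTs; Lavori and Dawson, 2004; Murphy, 2005a) randomize treatment at every stage so that such regimes can be estimated and evaluated.

Rose et al.\ (2019), building on Laber et al.\ (2016), proposed two criteria for sizing a SMART. The first, (POW), asks for power to detect that the optimal regime improves on standard of care. The second, (OPT), asks that the estimated regime be nearly optimal. They gave procedures at two extremes, one resting on normal models and the other on moment conditions and a pilot study. Their theory holds the number of features fixed and concerns particular procedures. It leaves open how many patients any procedure must have. In particular, can a small study show that a good regime exists before a large study is run to find it?

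Results for a single stage give grounds for optimism. Learning a linear rule with $p$ features takes of order $p$ patients. Kong, Valiant and Brunskill (2020), following Kong and Valiant (2018), showed that the optimal value can be estimated from of order $\sqrt p$ patients if the covariates are normal with known covariance, and from $p^{1-c}$ if the covariance is unknown but well conditioned. Lee et al.\ (2023) obtained the rate $\sqrt p$ for sub-Gaussian features with known moments and a bounded mean outcome. For discrete covariates, Koch et al.\ (2026) give the rate at which the optimal value can be estimated when the optimal rule cannot be learned, and Bastani, Bastani and Chen (2026) compare detecting an improving rule with finding one. All of these results concern one decision. With several decisions, the response at each earlier stage is a nonsmooth function of a later $Q$-function, which cannot be estimated consistently from fewer than $p$ patients.

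We answer the question for any fixed number $T$ of stages, assuming linear $Q$-functions with bounded coefficients and bounded eighth moments. Tolerances are fixed and $p$ grows. The contributions are as follows.
(i) We construct a test that satisfies (POW) with a vanishing fraction of the sample size needed for (OPT). It requires neither sparsity, nor a margin condition, nor knowledge of the feature distribution.
(ii) We show that, once the moment bound exceeds a constant, no test saves more than a factor of order $\lT p$. This order is attained when the features have identity second moment matrices. Thus each additional stage replaces the available saving by its logarithm. The same rate governs the pilot needed to forecast what a larger trial will deliver.
(iii) We show that the saving is polynomial in $p$ for every $T$ if the features are subexponential. Light tails and moment conditions therefore lead to very different sample sizes.

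Several ingredients are borrowed. The complex-variable correction for normal measurement error is due to Stefanski (1989); see also Stefanski, Novick and Devanarayan (2005). Approximation and moment matching for nonsmooth functionals go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Covariates that are normal except in one hidden direction were used by Diakonikolas, Kane and Stewart (2017), and truncated second moment bounds for such models are standard (Banks et al., 2018). What is new is the passage through the stages. For the upper bound we prove that the errors of a smoothed form of $Q$-learning remain nearly normal with fewer patients than features. For the lower bound we build a trial in which each stage conceals the coefficients of the stage before it.

In Section 2, we give the setup and notation. In Section 3, we state the sample size bounds and describe the procedure and the least favorable trial. Section 4 is a discussion. All proofs are in the Supplemental Materials that follow it.

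\section{Setup and notation}
We consider a $T$-stage SMART that yields $n$ independent copies of the trajectory $O=(\bX_1,A_1,\ldots,\bX_T,A_T,Y)$. Here $\bX_t$ is the information collected before decision $t$, $A_t\in\{-1,1\}$ is the treatment, and $Y$ is the outcome, with larger values preferred. The history is $\bH_t=(\bX_1,A_1,\ldots,\bX_t)$, and $P(A_t=1|\bH_t)=1/2$. A regime $\pi=(\pi_1,\ldots,\pi_T)$ maps histories to treatments, and $V(\pi)$ is the mean potential outcome under $\pi$. We make the usual assumptions of sequential ignorability, positivity and consistency. Set $V_{T+1}=Y$ and
\[
Q_t(\bH_t,A_t)=\E(V_{t+1}|\bH_t,A_t),\qquad V_t=\max_a Q_t(\bH_t,a).
\]
The optimal value is then $\Vopt=\sup_\pi V(\pi)=\E V_1$.

Let $\bH_{t,0}$ and $\bH_{t,1}$ be known vector summaries of $\bH_t$. The feature vector $\bC_t=(\bH_{t,0}^\T,A_t\bH_{t,1}^\T)^\T$ has dimension at most $p$, and $\Sigma_t=\E\bC_t\bC_t^\T$ is block diagonal. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\lT$ and $\exp^{(T)}$ for the $T$-fold iterates of $\log$ and $\exp$.

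Let $B_0\in[-1,1]$ be the mean outcome under standard of care. Fix $\eta\in(0,1]$ and $\alpha,\gamma,\epsilon,\zeta\in(0,1/4]$. For a class $\mathcal P$ of generative models we use uniform, finite-sample versions of the criteria of Rose et al.\ (2019):
\begin{itemize}
\item[(POW)] some test rejects with probability at most $\alpha$ under every $P\in\mathcal P$ with $\Vopt\le B_0$, and with probability at least $1-\gamma$ under every $P\in\mathcal P$ with $\Vopt\ge B_0+\eta$;
\item[(OPT)] some estimator $\widehat\pi_n$ satisfies $P\{V(\widehat\pi_n)\ge\Vopt-\epsilon\}\ge1-\zeta$ under every $P\in\mathcal P$.
\end{itemize}
The test and the estimator are unrestricted. Let $n_{\mathrm{POW}}$ and $n_{\mathrm{OPT}}$ be the smallest sample sizes at which these criteria hold for every choice of summaries with $\dim\bC_t\le p$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $T$, on the constants just fixed and on the bound $\kappa$ below, but not on $p$, the summaries or $P$.

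\section{Sample size bounds and procedures}
For a known constant $\kappa\ge1$ and $t=1,\ldots,T$, we consider the following assumptions:
\begin{itemize}
\item[(M1)] $Q_t(\bH_t,A_t)=\bH_{t,0}^\T\beta_{t,0}+A_t\bH_{t,1}^\T\beta_{t,1}=\bC_t^\T\beta_t$, where $|\beta_t|\le\kappa$;
\item[(M2)] $\|Y\|_8\le\kappa$, and $\|w^\T\bC_t\|_8\le\kappa$ for every unit vector $w$;
\item[(M3)] $\Sigma_t$ is the identity matrix.
\end{itemize}
Assumption (M1) is the model of linear $Q$-learning. Assumption (M3) describes features that have been standardized by a known second moment matrix. Without it, $\Sigma_t$ is unknown and may be singular. Treatment contrasts may vanish with positive probability, so nonregular laws are included.

\begin{thm}\label{main}
For each $T\ge1$ there is a constant $\kappa_T$ such that the following hold for every $\kappa\ge\kappa_T$ and all sufficiently large $p$.
\begin{itemize}
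\item[(i)] For the class defined by (M1)--(M3),
\[
c\,\frac{p}{\lT p}\le n_{\mathrm{POW}}\le C\,\frac{p}{\lT p}.
\]
\item[(ii)] For the class defined by (M1)--(M2),
\[
c\,\frac{p}{\lT p}\le n_{\mathrm{POW}}\le C\,\frac{p}{(\lT p)^{c}}.
\]
\item[(iii)] For either class, $cp\le n_{\mathrm{OPT}}\le Cp$.
\end{itemize}
The upper bounds hold for every $\kappa\ge1$.
\end{thm}
\noindent
Part (ii) still determines the number of logarithms, because $(\lT p)^c$ eventually exceeds every power of $\log^{(T+1)}p$.

\begin{cor}\label{pilot}
Assume (M1)--(M3) with $\kappa\ge\kappa_T$. Suppose that a planned trial will produce a regime $\widehat\pi$ satisfying (OPT) with $\epsilon\le1/10$ and $\zeta\le1/8$. Consider forecasting $V(\widehat\pi)$ to within $1/5$, with probability at least $3/4$ under every model in the class, from an independent pilot SMART. In the worst case over the summaries, the smallest pilot that allows this has order $p/\lT p$.
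\end{cor}
\noindent
The lower bound applies to every way of using the pilot, including the bootstrap with oversampling.

\subsection{Replication-based procedure}
When $n$ is smaller than $p$, the fitted value for a new patient has an error whose variance is of order $p/n$ or more. We treat this as measurement error and correct for it with two independent fits.

Fix a small $\delta>0$, and let $\psi_0(u)=u$ and $\psi_1(u)=|u|$, so that $V_t=\sum_{j=0,1}\psi_j(\bH_{t,j}^\T\beta_{t,j})$. Choose real $1$-Lipschitz trigonometric polynomials $f_0,f_1$ with $|f_j-\psi_j|\le\delta/2$ on $[-4\kappa^4/\delta,4\kappa^4/\delta]$. Fej\'er means of periodic $1$-Lipschitz extensions will do. Then $|f_j(u)-\psi_j(u)|\le\delta/2+\delta u^2/(2\kappa^4)$ for all $u$, so
\begin{equation}\label{approx}
\|f_j(U)-\psi_j(U)\|_2\le\delta\quad\mbox{whenever }\|U\|_4\le\kappa^2 .
\end{equation}
Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $L\ge1$ define
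\[
G_{j,L}(u,u')=\chi\Big(\frac{u-u'}{2L}\Big)\,\mathrm{Re}\,f_j\Big(\frac{u+u'}2+\mathrm i\,\frac{u-u'}2\Big).
\]
This function and its first three derivatives are bounded by $e^{CL}$. The following is a truncated form of Stefanski's identity.

\begin{lem}\label{stef}
If $U$ and $U'$ are independent $\mathrm{Normal}(u,\tau^2)$ variables, then
$|\E G_{j,L}(U,U')-f_j(u)|^2\le C(1+\tau^2)/L$.
\end{lem}

Divide the sample into blocks of size $m\le p$, each of which is used only once, and put $r=p/m$. Under (M3), set $k=\varrho=1$. Otherwise, set $k=\lceil\kappa^4/\delta^2\rceil$ and $\varrho=\kappa^{-2}$. Start from the pseudo-outcome $\widehat v_{T+1}(O)=f_0(Y)$, and define the following for $t=T,\ldots,1$.
\begin{enumerate}
\item Let $M_{t+1}\ge1$ be the deterministic bound on $|\widehat v_{t+1}|$, so that $M_{T+1}=C$ and $M_{t+1}=e^{CL_{t+1}}$ for $t<T$. Set $L_t=C_1r^kM_{t+1}^2$, where $C_1$ is a large constant.
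\item To make a \emph{stage-$t$ fit}, construct a copy of $\widehat v_{t+1}$ from fresh blocks. Set $b^{(0)}=0$ and, with a fresh block $I_l$ for each $l=1,\ldots,k$, set
\begin{equation}\label{step}
b^{(l)}=b^{(l-1)}+\frac{\varrho}{m}\sum_{i\in I_l}\bC_{t,i}\Big\{\widehat v_{t+1}(O_i)-L_t\sin\big(\bC_{t,i}^\T b^{(l-1)}/L_t\big)\Big\}.
\end{equation}
The fit is $\widehat\beta_t=b^{(k)}$.
\item From two independent stage-$t$ fits $\widehat\beta_t$ and $\widehat\beta'_t$, form
\[
\widehat v_t(O)=\sum_{j=0,1}G_{j,L_t}\big(\bH_{t,j}^\T\widehat\beta_{t,j},\ \bH_{t,j}^\T\widehat\beta'_{t,j}\big).
\]
\end{enumerate}
Finally, let $\widehat V_n$ be the average of $\widehat v_1$ over one more block. At most $2^{T+1}k$ blocks are used. Under (M3), a fit is simply a block average of $\bC_t\widehat v_{t+1}$.

Lemma \ref{stef} requires normal errors, whereas the error in $\widehat\beta_t$ depends nonlinearly on the inconsistent fits at all later stages. The next result shows that it is nevertheless nearly normal. Let $\Theta$ stack all the fitted vectors. Let $\Lambda\ge2$ be an upper bound for $r$, for all $L_t$ and $M_t$, and for the first three derivatives of all $G_{j,L_t}$. For a function $f$, let $[f]_j$ be the supremum of the operator norms of its derivatives of orders $1,\ldots,j$.

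\begin{lem}\label{clt}
Assume (M2).
\begin{itemize}
\item[(a)] For every twice continuously differentiable $f$, $\Var f(\Theta)\le C\Lambda^C[f]_2^2/m$.
\item[(b)] Let $w$ be a unit vector, let $F=\sqrt m\,w^\T(\Theta-\E\Theta)$, and let $F^\circ$ be normal with the same mean and variance as $F$. For every smooth $\varphi$,
\[
|\E\varphi(F)-\E\varphi(F^\circ)|\le C\Lambda^Cm^{-1/4}\big(\|\varphi''\|_\infty+\|\varphi'''\|_\infty\big).
\]
\end{itemize}
\end{lem}
\noindent
Each correction exponentiates the variance passed to the preceding stage. Hence $\Lambda$ is a $T$-fold exponential of $Cr^k$, and the lemma is useful as long as $\Lambda$ is a small power of $p$.

\begin{thm}\label{upper}
Assume (M1)--(M2), and also (M3) if the choice $k=\varrho=1$ is used. Take $\delta=\eta/(44\cdot2^T)$ and $m=\lceil C_2p/(\lT p)^{1/k}\rceil$. For suitable constants $C_1$ and $C_2$,
\[
P\big(|\widehat V_n-\Vopt|\ge\eta/2\big)\to0\quad\mbox{as }p\to\infty,
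\]
uniformly over the class and the summaries. Consequently, the test that rejects when $\widehat V_n\ge B_0+\eta/2$ satisfies (POW) for large $p$.
\end{thm}

With light-tailed features the correction can be made with polynomials, and no exponentiation occurs.

\begin{prop}\label{light}
Assume (M1)--(M2), and that $\E\exp(|w^\T\bC_t|/\kappa)\le2$ for all $t$ and all unit vectors $w$. For this class, $n_{\mathrm{POW}}\le p^{1-c}$ for large $p$, where $c>0$ depends on $T$, $\kappa$ and $\eta$.
\end{prop}

\subsection{A least favorable SMART}
We now show that the exponential loss at each stage is unavoidable. Each stage of the trial below receives a hidden input and passes a hidden output to the next. The input shifts the optimal value but leaves the first $K$ moments of the stage's covariates unchanged. Among the variables generated with these covariates and not observed directly as covariates, only the hidden output is correlated with them and affects later data.

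Let $K$ be a large integer. Let $q$ be the density proportional to $(1+z^2)^{-6}(1-z^2/K^2)_+^{10}$, rescaled to have unit variance. The variance before rescaling tends to $1/9$. Hence $q$ is supported in $[-4K,4K]$, and $q(z)\ge c(1+|z|)^{-12}$ on $[-2K,2K]$. With $N$ standard normal, define
\[
g(z)=z-\frac{q'(z)}{q(z)},\qquad \mu=\int|z|q(z)\,dz,\qquad\lambda=\frac4\mu,\qquad\psi(z)=\E|z+N|.
\]

\begin{lem}\label{sigma}
For every large $K$ there is a smooth function $\sigma$, supported in $[-2K,2K]$, such that the functions $\sigma_\ell(z)=\sigma(z)+\ell\{z\sigma(z)-\sigma'(z)\}$, $\ell=\pm1$, satisfy
\[
|\sigma_\ell|\le q,\qquad\int z^j\sigma_\ell(z)\,dz=0\quad(0\le j\le K),
\]
and such that $a=\frac12\int\psi\sigma$ lies in $[c,C]$. The constants do not depend on $K$.
\end{lem}

Put $d=p-2$. Given an input $s\in\{-1,0,1\}$ and a unit vector $\theta\in\mathbb R^d$, one stage is generated as follows. A fair coin selects one of two types.
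\begin{itemize}
\item \emph{Type I.} Draw $Z\sim q$. With probability $1/2$ set $J=Z$. Otherwise set $J=-\sign(Z)Z^+$, where $Z^+$ is independent with density $2zq(z)/\mu$ on $z>0$. The reward is $\rho=4g(J)$ and the output is $e=\sign(Z)$.
\item \emph{Type II.} Draw $\ell$ uniformly from $\{-1,1\}$, and then $Z\sim q+s\sigma_\ell$. The reward is $\rho=\ell$ and the output is $e=0$.
\end{itemize}
With independent $N\sim\mathrm{Normal}(0,1)$ and $\mathbf N\sim\mathrm{Normal}(0,I_d)$, the covariate is
\[
x=\frac{Z+N}{\sqrt2}\,\theta+(I_d-\theta\theta^\T)\mathbf N .
\]
The \emph{label} $W$ consists of the type, of $J$ or $\ell$, and of the randomized treatment $A$.

To form the trial, take unit vectors $\theta_1,\ldots,\theta_T$ and
\[
K_1=\lceil2\log d\rceil,\qquad K_{t+1}=\lceil10\log K_t\rceil .
\]
Run stage $t$ with $K_t$, $\theta_t$ and input $s_t$. The first input $s_1\in\{-1,1\}$ is common to all patients, and $s_{t+1}=A_te_t$. The observed covariates are $\bX_1=x_1$ and $\bX_t=(W_{t-1},x_t)$, so a label is seen only after its treatment is assigned. Let $a_t$ and $\lambda_t$ be the stage-$t$ values of $a$ and $\lambda$, and let $b_t$ be that of $\int\psi q$. Set
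\[
w_1=\frac1{2a_1},\qquad w_{t+1}=\frac{w_t\lambda_t}{a_{t+1}},\qquad \bar Y_t=\sum_{u<t}w_uA_u\rho_u,\qquad y_0=B_0+\frac12-\sum_{t=1}^Tw_tb_t .
\]
The outcome is $Y=y_0+\bar Y_{T+1}+w_T\lambda_TA_Te_T$. The summaries are $\bH_{t,1}=x_t$ and $\bH_{t,0}=(1,\bar Y_t/\|\bar Y_t\|_2)^\T$, with $\bH_{1,0}=1$.

\begin{lem}\label{model}
For large $p$, the summaries do not depend on $s_1,\theta_1,\ldots,\theta_T$, the trial satisfies (M1)--(M3) with a constant $\kappa_T$ depending only on $T$, and $\Vopt=B_0+(1+s_1)/2$.
\end{lem}

\begin{thm}\label{lower}
Let $\theta_1,\ldots,\theta_T$ be independent and uniform on the unit sphere. Let $P^{\pm}$ be the resulting laws of $n$ trajectories when $s_1=\pm1$. There is a $c_0>0$ such that, for large $p$ and $n\le c_0d/K_T$, the total variation distance satisfies $\TV(P^+,P^-)\le1/d$.
\end{thm}
\noindent
The proof runs backward through the stages. With $c_0d/K_T$ patients, $\theta_T$ is so poorly determined that changing one patient's input $s_T$ changes the law of the data by at most $e^{-K_T}$. These inputs are the only effective source of information on $\theta_{T-1}$. That direction is therefore exponentially less well determined, which allows $K_{T-1}$ to be exponential in $K_T$, and so on.

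\begin{rmrk}
The outcome above is not bounded uniformly in $p$. Given $\delta\in(0,1/4)$, however, truncating $Y$ at a level that depends only on $\delta$ and $T$ changes it by at most $2^{-T}\delta$ in $L^2$. Each maximization over treatments multiplies an $L^2$ error by at most $\sqrt2$. Thus every $Q_t$ changes by at most $\delta$ in $L^2$, and so does $\Vopt$. Truncation cannot increase total variation. For $\eta\le1/2$, the lower bound therefore persists for bounded outcomes if (M1) is allowed to fail by any fixed positive amount in $L^2$.
\end{rmrk}

\section{Discussion}
Under linear $Q$-functions and moment conditions, showing that a good regime exists is asymptotically cheaper than finding one. In the worst case, the saving is at most of the order of a $T$-fold iterated logarithm. For two or more stages this factor is essentially constant over any realistic range of $p$. A design that promises a large saving uniformly must therefore rely on further structure, and Proposition \ref{light} shows that light-tailed features are one such structure.

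These results concern orders of magnitude as $p$ grows. The constants are not sharp, and the procedure establishes what is attainable rather than providing a formula for routine use. They do not conflict with the fixed-dimension guarantees of Rose et al.\ (2019). Three questions remain open: the exact exponent in Theorem \ref{main}(ii), the dependence of the constants on $\eta$ and $T$, and the rate when the outcome is bounded and (M1) holds exactly.

\appendix
\section*{Supplemental Materials}

\section{Proofs for Section 3.1}

\begin{proof}[Proof of Lemma \ref{stef}]
Write $f_j(u)=\sum_\omega c_\omega e^{\mathrm i\omega u}$, a finite sum. Since $f_j$ is real on the real line,
$\mathrm{Re}\,f_j(x+\mathrm iy)=\sum_\omega c_\omega e^{\mathrm i\omega x}\cosh(\omega y)$.
The variables $x=(U+U')/2$ and $y=(U-U')/2$ are independent and normal, with means $u$ and $0$ and common variance $\tau^2/2$. As $\chi$ is even, exponential tilting gives
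\[
\E G_{j,L}(U,U')=\sum_\omega c_\omega e^{\mathrm i\omega u}\,\E\chi\Big(\frac{y+\omega\tau^2/2}{L}\Big).
\]
Each expectation on the right lies in $[0,1]$. By Markov's inequality it differs from one by at most $C(1+\tau^2)/L$. The error is therefore at most $C\min\{1,(1+\tau^2)/L\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clt}]
Write $x\lesssim y$ for $x\le C\Lambda^Cy$. We use the following form of the regularization of Lasry and Lions (1986), followed by mollification. For $\tau\in(0,1]$, a bounded $1$-Lipschitz function on a Euclidean space is uniformly within $\tau$ of a smooth $f$ with $[f]_2\le C/\tau$, where $C$ does not depend on the dimension.

\emph{Step 1: a Markov chain.} Process the observations one at a time, with all fitted vectors started at zero. Let the state $S_i$ contain two copies of the stacked vector. One is frozen at the start of the current block, and the other accumulates the sum in (\ref{step}). Then
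\[
S_i=R_i\{S_{i-1}+\xi_i(O_i,S_{i-1})/m\},
\]
where $\xi_i$ reads only the frozen copy and changes only the other. The linear map $R_i$ is the identity, except at the end of a block, where it refreshes the frozen copy.

The vector $\xi=\xi_i(O,s)$ is a feature vector multiplied by a scalar function of a bounded number of inner products between features and parts of $s$. That function and its first three derivatives are bounded by $C\Lambda$. By (M2) and Minkowski's inequality, $\big\||\bC_t|\big\|_8\le\kappa\sqrt p\lesssim\sqrt m$. H\"older's inequality now gives, for $0\le j\le3$, every $s$ and all unit vectors $w,w_1,\ldots,w_j$,
\begin{equation}\label{mom}
\big\|w^\T\nabla^j\xi[w_1,\ldots,w_j]\big\|_{8/(j+1)}\lesssim1,\qquad
\big\||\nabla^j\xi[w_1,\ldots,w_j]|\big\|_{8/(j+1)}\lesssim\sqrt m .
\end{equation}

\emph{Step 2: conditional expectations are smooth.} Let $\Xi(s)=s+m^{-1}\sum_{i\in I}\xi_i(O_i,s)$, where $I$ is part of one block. For $1\le j\le3$, the first bound in (\ref{mom}) controls the mean of $\nabla^j\Xi[w_1,\ldots,w_j]$. The second controls its fluctuation, by the inequality
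$\big\||\sum_i Z_i|\big\|_q\le C_q\big(\sum_i\big\||Z_i|\big\|_q^2\big)^{1/2}$
for independent centered vectors and $q\ge2$. Thus the first, second and third directional derivatives of $\Xi$ have norms $\lesssim1$ in $L^4$, $L^{8/3}$ and $L^2$, respectively. The chain rule and H\"older's inequality give
\[
[\E f\circ\Xi]_j\lesssim[f]_j\qquad(j=2,3).
\]
Differentiation under the expectation is justified by (M2).

Fix a time $l$, and for $i\le l$ define $f_i(s)=\E\{f(S_l)|S_i=R_is\}$ using the transition maps of the chain. The passage from $S_i$ to $S_l$ composes a bounded number of independent maps $\Xi$ and of refreshes. Hence $[f_i]_j\lesssim[f]_j$ for $j=2,3$.

\emph{Step 3: the variance.} The $i$th Doob martingale difference $\Delta_i$ of $f(S_l)$ is the conditionally centered version of $d_i(O_i,S_{i-1})$, where
\[
d_i(O,s)=f_i(s+\xi/m)-f_i(s).
\]
We have $|d_i|\le|\nabla f_i(s)[\xi]|/m+[f_i]_2|\xi|^2/m^2$. By (\ref{mom}), $\|d_i(O,s)\|_4\lesssim[f]_2/m$ for every $s$. There are at most $Cm$ differences, so
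\begin{equation}\label{var}
\Var f(S_l)\lesssim[f]_2^2/m\quad\mbox{for every }l.
\end{equation}
This proves (a).

\emph{Step 4: the conditional variances concentrate.} Now let $l$ be the final time and $f(S_l)=w^\T\Theta$, so that $[f_i]_3\lesssim1$. For a unit vector $w_1$, Taylor's theorem gives
\[
\nabla d_i[w_1]=\frac{\nabla^2f_i(s)[w_1,\xi]+\nabla f_i(s)\big[\nabla\xi[w_1]\big]}{m}+\mathrm{Rem},\qquad
|\mathrm{Rem}|\lesssim\frac{|\xi|^2+|\xi|\,|\nabla\xi[w_1]|}{m^2}.
\]
By (\ref{mom}), $\|\nabla d_i[w_1]\|_2\lesssim1/m$. Therefore $h_i(s)=m^2\Var\,d_i(O,s)$ is bounded and Lipschitz, with constants $\lesssim1$. Regularize $h_i$ with $\tau=m^{-1/4}$ and apply (\ref{var}). This shows that $h_i(S_{i-1})$ has standard deviation $\lesssim\tau+1/(\tau\sqrt m)=2m^{-1/4}$.

\emph{Step 5: normal replacement.} We have $F=\sum_iF_i$, where $F_i=\sqrt m\Delta_i$ are martingale differences. By Steps 3 and 4,
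\[
\E|F_i|^3\lesssim m^{-3/2},\qquad\E\big|\E(F_i^2|O_1,\ldots,O_{i-1})-\E F_i^2\big|\lesssim m^{-5/4}.
\]
Replace the $F_i$, from last to first, by independent $\mathrm{Normal}(0,\E F_i^2)$ variables. In a Taylor expansion of each replacement the first-order terms cancel. The remaining terms contribute $\lesssim m^{-5/4}\|\varphi''\|_\infty+m^{-3/2}\|\varphi'''\|_\infty$. Summing over $i$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
\emph{Size of $\Lambda$.} We have $L_T\le Cr^k$ and $L_t\le e^{CL_{t+1}}$, so we may take $\Lambda=\exp^{(T)}(Cr^k)$. Given any $c'\in(0,1)$, a large $C_2$ ensures that $Cr^k\le c'\lT p$. Then $\Lambda\le p^{c'}$ for large $p$. Once $C_1$ has been fixed below, we choose $C_2$ so that every term of the form $C\Lambda^Cm^{-1/4}$ in this proof tends to zero.

\emph{A deterministic bound.} Suppose that $b_0=0$ and $b_l=(I-\varrho\Sigma_t)b_{l-1}+\varrho\E(\bC_tv)+e_l$ for a square-integrable $v=v(O)$ and vectors $e_l$. Then
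\begin{equation}\label{gd}
|\Sigma_t^{1/2}(b_k-\beta_t)|\le\|v-V_{t+1}\|_2+\delta+\kappa\sum_{l\le k}|e_l|.
\end{equation}
To see this, let $\bC_t^\T b$ be the $L^2$ projection of $v-V_{t+1}$ on the features. By (M1), $\E(\bC_tv)=\Sigma_t(\beta_t+b)$. With $D=I-\varrho\Sigma_t$, whose eigenvalues lie in $[0,1]$,
\[
b_k-\beta_t=(I-D^k)b-D^k\beta_t+\sum_lD^{k-l}e_l.
\]
We have $|\Sigma_t^{1/2}b|\le\|v-V_{t+1}\|_2$. Under (M3) with $\varrho=1$, $D=0$. Otherwise, $|\Sigma_t^{1/2}D^k\beta_t|\le\kappa(\varrho k)^{-1/2}\le\delta$. This proves (\ref{gd}).

\emph{The fits.} By (M2) and $|L\sin(y/L)|\le|y|$, the conditional second moment of $b^{(l)}$ given the earlier blocks is at most $Cr(M_{t+1}^2+|b^{(l-1)}|^2)$. Hence
\begin{equation}\label{second}
\E|b^{(l)}|^2\le Cr^kM_{t+1}^2=CL_t/C_1\qquad(l\le k),
\end{equation}
where $C$ does not depend on $C_1$.

Let $v_t(O)$ be the mean of $\widehat v_t(O)$ over the training data, for a fixed trajectory $O$. Put $\varepsilon_t=\|v_t-V_t\|_2$ and $\bar\beta_t=\E\widehat\beta_t$. Since $|L\sin(y/L)-y|\le y^2/L$, the means $\E b^{(l)}$ satisfy the recursion above with $v=v_{t+1}$ and $|e_l|\le\kappa^3\E|b^{(l-1)}|^2/L_t\le C/C_1$. For large $C_1$, (\ref{gd}) gives
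\begin{equation}\label{bias}
\|\bH_{t,j}^\T(\bar\beta_{t,j}-\beta_{t,j})\|_2\le|\Sigma_t^{1/2}(\bar\beta_t-\beta_t)|\le\varepsilon_{t+1}+2\delta .
\end{equation}

\emph{The correction.} Fix a value $h$ of $\bH_{t,j}$. The variables $h^\T\widehat\beta_{t,j}$ and $h^\T\widehat\beta'_{t,j}$ are independent, with common mean $h^\T\bar\beta_{t,j}$ and common variance $\tau^2(h)$. Replace them, one at a time, by normal variables with these moments. By Lemma \ref{clt}(b), the mean of $G_{j,L_t}$ changes by at most $C\Lambda^Cm^{-1/4}(1+|h|/\sqrt m)^3$. At $h=\bH_{t,j}$ this bound has $L^2$ norm at most $\delta$ for large $p$, by (M2).

By (\ref{second}), $\E\tau^2(\bH_{t,j})\le\kappa^2\E|\widehat\beta_t|^2\le CL_t/C_1$. For large $C_1$, Lemma \ref{stef} therefore puts the mean under normal errors within $\delta$ of $f_j(\bH_{t,j}^\T\bar\beta_{t,j})$ in $L^2$. Now use the Lipschitz property of $f_j$, (\ref{bias}) and (\ref{approx}), and sum over $j$. The result is
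\[
\varepsilon_t\le2\varepsilon_{t+1}+10\delta .
\]
Since $\varepsilon_{T+1}\le\delta$, we obtain $|\E\widehat V_n-\Vopt|\le\varepsilon_1\le11\cdot2^T\delta=\eta/4$.

\emph{The variance.} Given $\Theta$, the variance of $\widehat V_n$ is at most $\Lambda^2/m$. Its conditional mean is a function $f(\Theta)$ with $[f]_2\le C\Lambda$, by (M2). Lemma \ref{clt}(a) gives $\Var\,\widehat V_n\le C\Lambda^C/m\to0$, and Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{light}]
We change only step 3 of the procedure. As long as $\varepsilon_{t+1}\le1$ and $C_1$ is large, the recursion for the means gives $|\bar\beta_t|\le C_3=k\kappa(2\kappa^2+1)+1$. Thus $\bar u_j=\bH_{t,j}^\T\bar\beta_{t,j}$ satisfies $\E\exp\{|\bar u_j|/(\kappa C_3)\}\le2$.

For every $c>0$, a continuous function of at most linear growth can be approximated by polynomials in the supremum norm weighted by $e^{-c|u|}$ (Lubinsky, 2007). So there are polynomials $P_j(u)=\sum_{l\le D}c_{j,l}u^l$, depending only on $\kappa$ and $\delta$, with $\|P_j(\bar u_j)-\psi_j(\bar u_j)\|_2\le\delta$. Use $D$ independent fits $\widehat\beta_t^{[1]},\ldots,\widehat\beta_t^{[D]}$, and set
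\[
\widehat v_t=\sum_{j=0,1}\sum_{l\le D}c_{j,l}\prod_{i\le l}L_t\sin\big(\bH_{t,j}^\T\widehat\beta^{[i]}_{t,j}/L_t\big).
\]
Its mean over the training data is $\sum_jP_j(\tilde u_j)$, where $\tilde u_j$ is the mean of one factor. By (\ref{second}) and the tail assumption, $\|\tilde u_j-\bar u_j\|_q\le C_q\E|\widehat\beta_t|^2/L_t\le C_q/C_1$ for every fixed $q$. Hence $\|P_j(\tilde u_j)-P_j(\bar u_j)\|_2\le\delta$ for large $C_1$. As $\psi_j$ is $1$-Lipschitz, (\ref{bias}) again gives $\varepsilon_t\le2\varepsilon_{t+1}+10\delta$, and in particular $\varepsilon_t\le1$.

Now $\widehat v_t$ and its first three derivatives in the fitted values are bounded by $M_t=CL_t^D$. The proof of Lemma \ref{clt}(a) applies with $\Lambda=Cr^C$ and gives $\Var\,\widehat V_n\le Cr^C/m$. This tends to zero for $m=\lceil p^{1-2c}\rceil$ with $c$ small, and the number of blocks is bounded.
\end{proof}

\section{Proofs for Section 3.2}

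\begin{proof}[Proof of Lemma \ref{sigma}]
Fix distinct points $y_1,\ldots,y_{13}$ in $(0,1)$, and let
\[
\Pi_K(z)=z\prod_{i=1}^K(1-z^2/i^2)\prod_{j=1}^{13}(z-y_j).
\]
Let $\nu_K$ put the signed mass $1/\Pi_K'(x)$ on each root $x$ of $\Pi_K$. This is a multiple of a divided difference on $2K+14$ nodes, so it annihilates all polynomials of degree at most $K+1$. At an integer root $i$,
\[
|\Pi_K'(i)|=\frac{(K+i)!\,(K-i)!}{(K!)^2}\prod_j|i-y_j|\ge c(1+|i|)^{13}.
\]
By Euler's product for the sine, each mass converges to a finite nonzero limit as $K\to\infty$. Thus all masses are bounded by $C(1+|x|)^{-13}$, and they converge to those of a nonzero signed measure $\nu$.

Let $h$ be a smooth probability density supported in $[-1,1]$, and let $\Psi(y)=\int\psi(z+y)(\nu*h)(z)\,dz$. Because $\psi''$ is twice the standard normal density, the Fourier transform of $\Psi''$ is, up to reflection, a Gaussian multiplied by $\hat h\hat\nu$. The zeros of $\hat h$ are isolated, and $\hat\nu$ is continuous and not identically zero. So $\Psi(y_*)\ne0$ for some $y_*$.

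Take $\sigma(z)=c_*(\nu_K*h)(z-y_*)$, where $c_*$ has the sign of $\Psi(y_*)$. For large $K$ its support lies in $[-2K,2K]$. It annihilates polynomials of degree at most $K+1$, so $\sigma_\ell$ annihilates those of degree at most $K$. We have $|\sigma|+|\sigma'|\le C|c_*|(1+|z|)^{-13}$, so $|\sigma_\ell|\le q$ for a small fixed $|c_*|$. Finally, $\int\psi\sigma\to c_*\Psi(y_*)>0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{model}]
Consider one stage with input $s$. The law of $W$ does not depend on $s$. The variable $Z$ has density $q_s=q+s\sigma/2\le2q$, with mean zero and variance one. Also
\begin{equation}\label{shift}
\E|Z+N|=\textstyle\int\psi q+sa .
\end{equation}
We claim that
\begin{equation}\label{two}
\E(Z|W)=0,\qquad\E(\rho+\lambda e\,|\,x)=Z+N=\sqrt2\,\theta^\T x .
\end{equation}
For type II, the first identity follows from Lemma \ref{sigma}. For type I, the product of $\E(Z|J=j)$ and the density of $J$ at $j$ is
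\[
\frac12\,jq(j)+\frac12\cdot\frac{2|j|q(j)}\mu\cdot\Big\{-\sign(j)\frac\mu2\Big\}=0 .
\]
For the second identity, note that $g$ is odd and $\int zg(z)q(z)\,dz=2$, so that $\E g(Z^+)=2/\mu$. Adding the contributions of the two types gives
\begin{align*}
\E(\rho+\lambda e|Z=z)\,q_s(z)&=\frac{q(z)}2\Big\{2g(z)-\frac4\mu\sign(z)+\lambda\,\sign(z)\Big\}+\frac s2\{z\sigma(z)-\sigma'(z)\}\\
&=zq_s(z)-q_s'(z).
\end{align*}
If $\phi$ is the standard normal density, integration by parts gives $\{(zq_s-q_s')*\phi\}(u)=u\,(q_s*\phi)(u)$. Hence $\E(\rho+\lambda e|Z+N)=Z+N$. The part of $x$ orthogonal to $\theta$ is independent of the other variables, so (\ref{two}) follows.

We now show by backward induction that
\[
Q_t=y_0+\bar Y_t+\sum_{u>t}w_ub_u+\sqrt2\,w_tA_t\theta_t^\T x_t .
\]
Condition $V_{t+1}$ on all variables, observed or hidden, of stages $1,\ldots,t$. The result is
\[
y_0+\bar Y_t+\sum_{u>t}w_ub_u+w_tA_t(\rho_t+\lambda_te_t).
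\]
For $t=T$ this is the definition of $Y$. For $t<T$ it follows from the induction hypothesis, (\ref{shift}) and $w_{t+1}a_{t+1}=w_t\lambda_t$. Next condition only on $(\bH_t,A_t,s_t)$ and use (\ref{two}). The result does not involve $s_t$ and is the claimed $Q_t$. By (\ref{shift}), $\Vopt=y_0+\sum_uw_ub_u+w_1a_1s_1=B_0+(1+s_1)/2$.

The labels are independent across stages, with laws that are free of the inputs and directions. So $\|\bar Y_t\|_2$ is a known constant. We have $\E\bar Y_t=0$ and $\E x_tx_t^\T=I_d$, which gives (M3). The explicit form of $q$ shows that $\int(1+|z|)\{z^8+g(z)^8\}q(z)\,dz\le C$ uniformly in $K$. Hence $Z$ and $\rho$ have bounded eighth moments, and $\mu\in[c,1]$. All $w_t$ then lie in $[c,C]$, and $\|\bar Y_t\|_2\ge w_1/\sqrt2$ for $t\ge2$. The bounds in (M1) and (M2) follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may take $n=\lfloor c_0d/K_T\rfloor$. For large $d$ we have $3\log d\ge K_1\ge\cdots\ge K_T$, and $K_T\to\infty$. Enlarge the last label $W_T$ to include $e_T$. Its law is still free of the input, and a trajectory is now a function of $(x_t,W_t)_{t\le T}$. The identity $\E(Z_t|W_t)=0$ remains true for $t<T$.

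For $n'\le n$ and $\mathbf s\in\{-1,0,1\}^{n'}$, let $P_t^{\mathbf s}$ be the law of
\[
\mathcal D_t=\{(x_{u,i},W_{u,i}):u\ge t,\ i\le n'\}
\]
when patient $i$ has input $\mathbf s_i$ at stage $t$ and the directions are integrated out. We prove by backward induction on $t$ that
\begin{equation}\label{stable}
\TV(P_t^{\mathbf s},P_t^{\mathbf s'})\le e^{-K_t}\quad\mbox{whenever $\mathbf s$ and $\mathbf s'$ differ in one coordinate.}
\end{equation}
At $t=1$, changing the $n$ inputs one at a time then gives $\TV(P^+,P^-)\le nd^{-2}\le1/d$.

\emph{Likelihoods.} Let $\Gamma_t$ be the reference law for one patient's data from stages $t,\ldots,T$, under which the labels have their usual law and the $x_u$ are independent standard normal vectors. Let $k(z,\cdot)$ be the ratio of the $\mathrm{Normal}(z/\sqrt2,1/2)$ density to the standard normal density. Then $0<k(z,\cdot)\le\sqrt2e^{z^2/2}$. Given $\vartheta=(\theta_t,\ldots,\theta_T)$ and input $s$, one patient's density with respect to $\Gamma_t$ is
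\begin{equation}\label{lik}
L_{t,\vartheta}^s=\E\Big\{\prod_{u\ge t}k(Z_u,\theta_u^\T x_u)\,\Big|\,W_t,\ldots,W_T\Big\}\le e^{CK_t^2},
\end{equation}
where the expectation is over the $Z_u$ with the $x_u$ held fixed.

Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. Mehler's formula gives $k(z,u)=\sum_j2^{-j/2}\mathrm{He}_j(z)\mathrm{He}_j(u)/j!$. Hence, for standard normal $x$ and $R=\theta^\T\theta'$,
\begin{equation}\label{mehler}
\E\,k(z,\theta^\T x)k(z',\theta'^\T x)=\sum_{j\ge0}\Big(\frac R2\Big)^j\frac{\mathrm{He}_j(z)\mathrm{He}_j(z')}{j!}\le\exp(R^2+\tilde Rzz'),
\end{equation}
where $\tilde R=(R/2)/(1-R^2/4)$ satisfies $|\tilde R|\le|R|$. The inequality holds because the sum equals $(1-R^2/4)^{-1/2}\exp\{\tilde Rzz'-\tilde RR(z^2+z'^2)/4\}$.

Fix $t$, $n'$ and $\mathbf s$. Write $K=K_t$ and $r_0=1/(200K)$. If $t<T$, assume (\ref{stable}) at stage $t+1$. Steps 1--3 show that two conditionally independent draws $\theta,\theta'$ from the posterior of $\theta_t$ given $\mathcal D_t$ satisfy
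\begin{equation}\label{overlap}
P(|\theta^\T\theta'|>r_0)\le4\exp(-d^{1/10}).
\end{equation}
Step 4 deduces (\ref{stable}).

\emph{Step 1: the data of stage $t$ alone.} Let $\mathcal X=(x_{t,i},W_{t,i})_{i\le n'}$, and treat $\omega=(\theta,Z_1,\ldots,Z_{n'})$ as the unknown, dropping the index $t$. Given the labels, its coordinates are independent under the prior. The likelihood is $L(\omega)=\prod_ik(Z_i,\theta^\T x_i)$. Its prior mean $\bar L$ is the density of $\mathcal X$ with respect to the reference law.

Call $\omega$ good if $\sum_iZ_i^4\le C_4n$, where $C_4$ is one plus a uniform bound on $\E Z^4$. Since $|Z_i|\le4K$ and $K_T\le K$, Hoeffding's inequality shows that $\omega$ fails to be good with probability at most $\exp(-cd/K^9)$. The same holds for a posterior draw, which has the same marginal law.

Let $\mathcal E$ be the event that $\omega$ and $\omega'$ are both good and $|R|>r_0$. Let $\mathcal I$ be the reference expectation of the prior integral of $L(\omega)L(\omega')1_{\mathcal E}$. By (\ref{mehler}),
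\[
\mathcal I\le\E\Big[\exp\Big(nR^2+\sum_iy_i\Big)1_{\mathcal E}\Big],\qquad y_i=\tilde RZ_iZ_i'.
\]
Here $R$ is the inner product of two independent uniform directions. The pairs $(Z_i,Z_i')$ are independent of $R$ and of each other, and $Z_i,Z_i'$ are independent copies given $W_i$. On $\mathcal E$ we have $\sum_iy_i^2\le C_4nR^2$.

If $t=T$, the exponent is at most $Cn|R|\le CnR^2/r_0\le Cc_0dR^2$ on $\mathcal E$. If $t<T$, then $\E(y_i|R)=0$ by (\ref{two}), and $\E(y_i^2|R)\le CR^2$. The inequality $e^y\le e^{y^2}(1+y+y^2)$, valid for all real $y$, then bounds the conditional expectation given $R$ by $\exp(CnR^2)$. In both cases, a small $c_0$ gives
\[
\mathcal I\le\E\big(e^{dR^2/8}1_{|R|>r_0}\big)\le\sqrt2\,e^{-dr_0^2/8}.
\]
The last step uses $\E e^{dR^2/4}\le\sqrt2$, which holds because the even moments of $\sqrt dR$ are at most those of a standard normal variable.

For any $\tau>0$, the true probability of $\{\bar L<\tau\}$ is at most $\tau$. Two posterior draws therefore satisfy $P(\mathcal E)\le\tau+\mathcal I/\tau$. Taking $\tau=e^{-dr_0^2/16}$, we conclude that two posterior draws given $\mathcal X$ satisfy
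\begin{equation}\label{alone}
P(|\theta^\T\theta'|>r_0)\le\exp(-cd/K^9).
\end{equation}
This proves (\ref{overlap}) for $t=T$. In Steps 2 and 3, let $t<T$.

\emph{Step 2: the information carried by later stages.} Let $\mathbf S=(A_{t,i}e_{t,i})_{i\le n'}$ be the inputs to stage $t+1$. Its coordinates are independent, and it is a function of $(\omega,\mathcal X)$. Given $(\omega,\mathcal X)$, the later data $\mathcal D=\mathcal D_{t+1}$ have law $P_{t+1}^{\mathbf S}$. Write $f$ for densities of $\mathcal D$ with respect to the reference law, and put
\[
\iota=\log f(\mathcal D|\mathbf S)-\log f(\mathcal D).
\]
The mean of $\iota$ is the mutual information $I(\mathbf S;\mathcal D)$. By independence and the chain rule, this is at most $\sum_iI(\mathbf S_i;\mathcal D|\mathbf S_{-i})$. Given $\mathbf S_{-i}$, the three possible laws of $\mathcal D$ are within $e^{-K_{t+1}}\le K^{-10}$ of each other in total variation, by the induction hypothesis. They thus share a component of mass at least $1-2K^{-10}$. By convexity of mutual information in the channel, each term is at most $2K^{-10}\log3$. Hence $\E\iota\le3dK^{-10}$.

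We next show that $\iota$ concentrates. Each of its two terms has the form
\[
F=\log\int\prod_iL_{i,\vartheta}(\xi_i)\,d\vartheta,\qquad\vartheta=(\theta_{t+1},\ldots,\theta_T),
\]
where the $\xi_i$ are independent given $\vartheta$, with densities $L_{i,\vartheta}\le e^{CK^2}$ relative to fixed probability measures. For the first term, $\xi_i$ consists of $\mathbf S_i$ and patient $i$'s later data. For the second, it is the later data alone.

Let $F_{-i}$ omit the $i$th factor. Then $\exp(F-F_{-i})$ is the conditional density of $\xi_i$ given the other observations, evaluated at $\xi_i$. It is at most $e^{CK^2}$, and it is below $e^{-u}$ with probability at most $e^{-u}$. Thus $\|F-F_{-i}\|_j\le C(K^2+j)$ for $j\ge2$. Rotating all covariates of any one stage leaves $F$ and $F_{-i}$ unchanged. Their joint law given $\vartheta$ is therefore the same for every $\vartheta$, and we may condition on $\vartheta$.

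The $\xi_i$ are then independent. The $i$th Doob martingale difference of $F$ equals that of $F-F_{-i}$, so its $L^j$ norm is at most $C(K^2+j)$. Burkholder's (1973) inequality, $\|\sum_i\Delta_i\|_j\le Cj(\sum_i\|\Delta_i\|_j^2)^{1/2}$ for martingale differences and $j\ge2$, yields
\[
\|F-\E F\|_j\le Cj(K^2+j)\sqrt d .
\]
Markov's inequality with $j=d^{1/10}$ gives $P(|F-\E F|>d^{4/5})\le\exp(-d^{1/10})$. Consequently,
\begin{equation}\label{info}
P\big(\iota>3dK^{-10}+2d^{4/5}\big)\le2\exp(-d^{1/10}).
\end{equation}

\emph{Step 3: adding the later stages.} The posterior of $\omega$ given $\mathcal D_t=(\mathcal X,\mathcal D)$ has density
\[
h(\omega)=\frac{f(\mathcal D|\mathbf S)}{f(\mathcal D|\mathcal X)}
\]
with respect to its posterior given $\mathcal X$. At the true $\omega$, $h=e^{\iota}f(\mathcal D)/f(\mathcal D|\mathcal X)$, and the last ratio has mean at most one. Put $u=4dK^{-10}$, which exceeds $3dK^{-10}+3d^{4/5}$ for large $d$. By (\ref{info}) and Markov's inequality, $P(h>e^u)\le3\exp(-d^{1/10})$. The same bound holds at a posterior draw $\omega'$ given $\mathcal D_t$.

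The true $\omega$ and the draw $\omega'$ are two conditionally independent posterior draws. On $\{h(\omega')\le e^u\}$, change the law of $\omega'$ to the posterior given $\mathcal X$ and apply (\ref{alone}). This gives
\[
P(|\theta^\T\theta'|>r_0)\le3\exp(-d^{1/10})+\exp\big(4dK^{-10}-cdK^{-9}\big).
\]
Since $K\to\infty$ and $K\le3\log d$, (\ref{overlap}) follows.

\emph{Step 4: changing one input.} Let $\mathbf s$ and $\mathbf s'$ differ only for one patient, whose inputs are $s$ and $s'$. The data of the other patients have the same law in both cases. Let $\vartheta,\vartheta'$ be two conditionally independent posterior draws of $(\theta_t,\ldots,\theta_T)$ given those data, and let $\Delta_\vartheta=L^s_{t,\vartheta}-L^{s'}_{t,\vartheta}$. The difference between the two predictive densities for the remaining patient is the posterior mean of $\Delta_\vartheta$. By the Cauchy--Schwarz inequality,
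\[
4\,\TV(P_t^{\mathbf s},P_t^{\mathbf s'})^2\le\E\int\Delta_\vartheta\Delta_{\vartheta'}\,d\Gamma_t .
\]
The input matters only for type II, whose output is zero. Hence
\[
\Delta_\vartheta=(s-s')\,1_{\mathrm{type\ II}}\Big\{\int\sigma_\ell(z)k(z,\theta_t^\T x_t)\,dz\Big\}L^0_{t+1,\vartheta},
\]
where the last factor is one if $t=T$. Put $R=\theta_t^\T\theta_t'$ and $K_{T+1}=0$. By (\ref{lik}), (\ref{mehler}) and Lemma \ref{sigma},
\[
\Big|\int\Delta_\vartheta\Delta_{\vartheta'}\,d\Gamma_t\Big|\le e^{CK_{t+1}^2}\sum_{\ell=\pm1}\sum_{j>K}\Big(\frac{|R|}2\Big)^j\frac{(\int\mathrm{He}_j\sigma_\ell)^2}{j!}.
\]
We have $\int|\sigma_\ell|\le1$. On $[-2K,2K]$, $|\mathrm{He}_j(z)|=|\E(z+\mathrm iN)^j|\le(2K+\sqrt j)^j$. With $j!\ge(j/e)^j$, this gives $(\int\mathrm{He}_j\sigma_\ell)^2/j!\le(25K)^j$ for $j>K$. If $|R|\le r_0$, each inner sum is therefore at most $16^{-K}$. If $|R|>r_0$, we use $|\Delta_\vartheta|\le e^{CK^2}$ and (\ref{overlap}), applied to the other $n'-1$ patients. Altogether,
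\[
4\,\TV(P_t^{\mathbf s},P_t^{\mathbf s'})^2\le2e^{CK_{t+1}^2}16^{-K}+4\exp(CK^2-d^{1/10})\le e^{-2K}
\]
for large $d$, because $K_{t+1}\le11\log K$ and $K\le3\log d$. This proves (\ref{stable}).
\end{proof}

\section{Proofs of Theorem \ref{main} and Corollary \ref{pilot}}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bounds in (i) and (ii) follow from Theorem \ref{upper}, as $n\le2^{T+1}km$. For the lower bounds, Lemma \ref{model} shows that a test satisfying (POW) forces $\TV(P^+,P^-)\ge1-\gamma-\alpha\ge1/2$. By Theorem \ref{lower}, this requires $n>c_0d/K_T$, and $K_T\le11\lT p$ for large $p$.

The arguments for (iii) are standard. For the upper bound, take $m\ge p$ and make one fit $\tilde\beta_t$ per stage by (\ref{step}), with $L_t\sin(y/L_t)$ replaced by $y$. Use the ordinary pseudo-outcomes $\tilde v_{T+1}=Y$ and $\tilde v_t=\sum_j\psi_j(\bH_{t,j}^\T\tilde\beta_{t,j})$. Each step differs from its conditional mean by a vector with conditional second moment at most $C(p/m)(1+|\tilde\beta_{t+1}|^2+|b^{(l-1)}|^2)$, where $\tilde\beta_{T+1}=0$. Hence all iterates have bounded second moments. Put $E_t=\E|\Sigma_t^{1/2}(\tilde\beta_t-\beta_t)|$ and $E_{T+1}=0$. Then (\ref{gd}) gives
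\[
E_t\le2E_{t+1}+\delta+C\sqrt{p/m}.
\]
Let $\widehat\pi$ be the greedy regime. Its regret is the sum over $t$ of the mean of $V_t-Q_t$ along trajectories that follow $\widehat\pi$ (Murphy, 2005b). The $t$th integrand is at most $2|\bH_{t,1}^\T(\tilde\beta_{t,1}-\beta_{t,1})|$, and the law of $\bH_t$ under $\widehat\pi$ has density at most $2^{t-1}$ with respect to its law in the trial. So $\E\{\Vopt-V(\widehat\pi)\}\le\sum_t2^tE_t$. Taking $\delta$ small and then $m=\lceil Cp\rceil$ makes this at most $\epsilon\zeta$, and Markov's inequality gives (OPT).

For the lower bound, let $\bH_{T,1}=\bX_T\sim\mathrm{Normal}(0,I_{p-1})$, let all other summaries equal one, and let $Y=A_T\theta^\T\bX_T$ for a unit vector $\theta$. Assumptions (M1)--(M3) hold, after enlarging $\kappa_T$ if necessary, and $\Vopt=\sqrt{2/\pi}$. Every regime has value $\theta^\T b$ for a vector $b$ that depends only on the regime and satisfies $|b|\le\Vopt$. Take $\theta$ uniform on the sphere. By reflection symmetry, its posterior mean is its projection on the span of the observed covariates. Thus $\E V(\widehat\pi_n)\le\Vopt\{n/(p-1)\}^{1/2}$. On the other hand, $\epsilon\le\Vopt/3$ and $\zeta\le1/4$, so (OPT) implies $\E V(\widehat\pi_n)\ge(\frac34\cdot\frac23-\frac14)\Vopt=\Vopt/4$. Hence $n\ge(p-1)/16$.
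\end{proof}

\begin{proof}[Proof of Corollary \ref{pilot}]
The estimator of Theorem \ref{upper} with $\eta=1/5$ is within $1/10+\epsilon\le1/5$ of $V(\widehat\pi)$ with probability at least $7/8-o(1)$. Conversely, any forecast with the stated accuracy is within $3/10$ of $\Vopt$ with probability at least $5/8$. Comparing it with $B_0+1/2$ in the trial of Section 3.2 shows that the laws of the pilot satisfy $\TV(P^+,P^-)\ge1/4$. Theorem \ref{lower} then requires more than $c_0d/K_T$ patients.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Banks, J., C. Moore, R. Vershynin, N. Verzelen, and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Transactions on Information Theory} 64.

Bastani, H., O. Bastani, and S. Chen (2026). A hierarchy of policy learning problems. arXiv:2607.03385.

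Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proceedings of FOCS}.

Koch, B., W. Chou, A. Bibaut, and N. Kallus (2026). Policy learning with weak signals. arXiv:2610.10167.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kong, W., G. Valiant, and E. Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. \emph{Proceedings of AISTATS}. arXiv:1912.06111.

Laber, E. B., Y.-Q. Zhao, T. Regh, et al.\ (2016). Using pilot data to size a two-arm randomized trial to find a nearly optimal personalized treatment strategy. \emph{Statistics in Medicine} 35.

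Lasry, J.-M. and P.-L. Lions (1986). A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics} 55.

Lavori, P. W. and R. Dawson (2004). Dynamic treatment regimes: practical design considerations. \emph{Clinical Trials} 1.

Lee, J. N., W. Kong, A. Pacchiano, V. Muthukumar, and E. Brunskill (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

Lubinsky, D. S. (2007). A survey of weighted polynomial approximation with exponential weights. \emph{Surveys in Approximation Theory} 3.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society, Series B} 65.

Murphy, S. A. (2005a). An experimental design for the development of adaptive treatment strategies. \emph{Statistics in Medicine} 24.

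Murphy, S. A. (2005b). A generalization error for Q-learning. \emph{Journal of Machine Learning Research} 6.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. \emph{Proceedings of the Second Seattle Symposium in Biostatistics}.

Rose, E. J., E. B. Laber, M. Davidian, A. A. Tsiatis, Y.-Q. Zhao, and M. R. Kosorok (2019). Sample size calculations for SMARTs. arXiv preprint.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods} 18.

Stefanski, L. A., S. J. Novick, and V. Devanarayan (2005). Estimating a nonlinear function of a normal mean. \emph{Biometrika} 92.

\endgroup
\end{document}
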